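# Sharp rates for harmless borrowing of a cause-specific hazard from external controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** External controls that share one cause-specific hazard with a trial lower the efficiency bound for the cumulative incidence. Under misspecified working hazards, however, the efficient estimator can be worse than the trial-only estimator. We determine how much can be gained by estimators that are never worse. We take the covariate distributions, the randomization and the trial censoring as known, the working hazards as fixed, and the external sample as at least as large as the trial. The true hazards are bounded but may depend arbitrarily on a non-atomic covariate. For a trial of size $n$, the largest relative reduction in mean squared error that can be guaranteed has exact order $n^{-1/3}$. The order becomes $n^{-1/(2k+3)}$ if the hazards are $k$-Hölder in time, and $(\log n)^{-2}$ if they are analytic in time. Over the distributions at which the efficient estimator performs well, the best gain of a harmless estimator has the order of the square root of these rates. The bounds hold at every sample size, extend uniformly to rare events, and are attained by explicit estimators.

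## 1 Introduction

Adding external controls to a randomized trial trades one guarantee for another. With known randomization and censoring, the trial alone provides an unbiased estimator of the cumulative incidence, whichever outcome models are used. The external data promise a smaller variance, but only under further assumptions. It is natural to ask how much of that promise survives if the new estimator must never be less accurate than the old one.

Su et al. (2025) study competing risks data in which the hazard of the event of interest, given baseline covariates, is the same in the two populations. The competing hazards may differ. They derive the efficiency bound and a fusion estimator that attains it when the nuisance models converge fast enough. They also caution that the advantage over the trial-only estimator may be lost under misspecification, and they leave test-then-pool procedures as an open direction.

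The difficulty is specific to sharing a hazard. When the conditional mean of an uncensored outcome is shared, correct selection and treatment probabilities protect against a wrong outcome model (Li et al., 2023). Here, correct baseline weights balance the populations only at time zero. Different competing hazards then pull the two risk sets apart.

Several methods guard against harmful borrowing asymptotically (Yang et al., 2023; Karlsson et al., 2024; Gao et al., 2024). The cost of adapting to an unknown bias is studied by Bickel (1984), Chen et al. (2021) and Armstrong et al. (2025). The closest work to ours is Yao and Yin (2026), who build on Donoho (1994) to adapt to functional discrepancies of size $n^{-1/2}$. For fixed, detectable discrepancies outside their structural model, their estimator is first-order equivalent to the trial-only estimator.

We allow nuisance errors of fixed size, and we find the exact order of the gain that remains. Under the conditions listed in the abstract, this gain is positive at every sample size. Its order depends on smoothness in time and not on the dimension of the covariates. It corresponds to an order of $n^{2/3}$ additional trial participants for bounded hazards, and $n/(\log n)^2$ for analytic hazards. No estimator does better, however many external controls are available. We also determine the trade-off between worst-case harm and gain, which limits every test-then-pool procedure. Smoothness-dependent second-order gains are known in one-sample estimation of a distribution function (Golubev and Levit, 1996). Here the gain comes from the second sample, and we show that the trial alone cannot supply it.

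## 2 Data, model and measure of gain

Follow-up stops at the horizon of interest, which we scale to $1$. The trial provides $n$ independent copies of $(X,A,\tilde T,\tilde J)$. Here $A=0$ denotes control, $\tilde T$ is the exit time, and $\tilde J$ equals $1$, $2$ or $0$ for the event of interest, the competing event and censoring. An independent external sample provides $m\ge n$ copies of $(X,\tilde T,\tilde J)$. Censoring is conditionally independent in both samples, and the outcome distribution in the treated arm is unrestricted. Write $N_j(t)=I(\tilde T\le t,\tilde J=j)$, and let $\mathbb P_n$ and $\mathbb P_m$ be the two sample averages.

Regularity in time is measured in a space $\mathcal B$ of real functions on $[0,1]$, with norm $\|\cdot\|$. We consider two kinds.

* **Hölder, $k\ge0$.** For $k=0$, the space consists of the bounded measurable functions with the supremum norm. For $k>0$, put $i=\lceil k\rceil-1$. The norm is the sum of the supremum norms of $f,\dots,f^{(i)}$ and the Hölder seminorm of order $k-i$ of $f^{(i)}$.
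* **Analytic, $\rho>1$.** The function extends holomorphically to the open ellipse with foci $0,1$ and semi-axes summing to $\rho/2$. The norm is its supremum there.

Fix $K>1$. Throughout, $c$ and $C$ are positive constants that depend only on $K$ and on $k$ or $\rho$, and $\asymp$ denotes equality up to such factors. Conditions on functions of $(t,x)$ hold for all $x$, with norms taken in $t$. The parameters $p,q\in(0,1]$ are the scales of the two event rates. They may vary with $n$, subject to $np\ge1$.

**Assumption 1 (Known design).** The trial and external covariate distributions $\mu$ and $\mu_0$ are known and non-atomic, and $r=d\mu/d\mu_0$ lies in $[1/K,K]$. The control probability $e(x)\ge1/K$ is known. The censoring hazard $\lambda_1^c$ of the trial controls is known, and $\|\lambda_1^c\|\le K$.

**Assumption 2 (Working hazards).** We are given non-random working hazards $\bar\lambda$ for cause 1, $\bar\lambda_{12}$ and $\bar\lambda_{02}$ for cause 2 among trial and external controls, and $\bar\lambda_0^c$ for external censoring. They satisfy
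$$
\bar\lambda\ge p/K,\quad \|\bar\lambda\|\le Kp,\quad \bar\lambda_{02}\ge q/K,\quad \|\bar\lambda_{12}\|,\|\bar\lambda_{02}\|\le Kq,\quad \|\bar\lambda_0^c\|\le K .
$$

Working hazards fitted on independent data are covered by conditioning on those data.

**Assumption 3 (Model).** Trial controls and external controls have the same conditional cause 1 hazard $\lambda(t\mid x)$. All hazards are jointly measurable, and
$$
\lambda\ge p/(2K),\quad \|\lambda\|\le 2Kp,\quad \|\lambda_{12}\|,\|\lambda_{02}\|\le 2Kq,\quad \|\lambda_0^c-\bar\lambda_0^c\|\le Kq .
$$

Let $\mathcal P$ be the resulting model. Its first condition is the transportability assumption of Su et al. (2025). Nothing else is assumed about the dependence on $x$, and the working hazards need not be correct.

Cumulative hazards are denoted by $\Lambda$, with matching indices. For $d=0,1$, put
$$
S=\exp(-\Lambda),\qquad S_d=\exp(-\Lambda-\Lambda_{d2}),\qquad S_d^c=\exp(-\Lambda_d^c).
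$$
The target is the cumulative incidence under control in the trial population,
$$
\theta=\int F(1\mid x)\,\mu(dx),\qquad F(t\mid x)=\int_0^t(S_1\lambda)(s\mid x)\,ds .
$$
A bar marks a quantity computed from the working hazards, and $\bar P\in\mathcal P$ is a distribution under which they are correct. Define
$$
\bar W_j=I(j=1)\bar S_1-\{\bar F(1\mid x)-\bar F\},\qquad \bar H_1=e\bar S_1S_1^c,\qquad \bar H_0=\frac{m}{nr}\bar S_0\bar S_0^c,
$$
and set $a_j=\bar W_j/\bar H_1$ and $a_\bullet=\bar W_1/(\bar H_1+\bar H_0)$. Let
$$
d\bar M_1=dN_1-I(\tilde T\ge t)\bar\lambda\,dt,\qquad d\bar M_2=dN_2-I(\tilde T\ge t)\bar\lambda_{12}\,dt .
$$
Time integrals run over $[0,1]$ unless stated otherwise. The trial-only estimator and the fusion estimator are
$$
\hat\theta_R=\bar\theta+\mathbb P_n\varphi,\qquad \hat\theta_F=\hat\theta_R-\mathbb P_ny+\mathbb P_my_0,
$$
where
$$
\varphi=(1-A)\sum_{j=1}^2\int a_j\,d\bar M_j,\qquad y=(1-A)\int(a_1-a_\bullet)\,d\bar M_1,\qquad y_0=\frac mn\int a_\bullet\,d\bar M_1 .
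$$
These are the estimators based on the influence functions of Rytgaard et al. (2023) and Su et al. (2025), with $\bar F(1\mid X)$ averaged over the known $\mu$.

The *gain* of an estimator $\hat\theta$ at $P$ is
$$
G_P(\hat\theta)=\frac np\big\{E_P(\hat\theta_R-\theta)^2-E_P(\hat\theta-\theta)^2\big\}.
$$
We call $\hat\theta$ *harmless* if $G_P(\hat\theta)\ge0$ for all $P\in\mathcal P$.

**Lemma 1 (Benchmarks).** Under Assumptions 1–3, $\hat\theta_R$ is unbiased and $\operatorname{var}_P(\hat\theta_R)\asymp p/n$ for every $P\in\mathcal P$. Moreover,
$$
\Delta:=G_{\bar P}(\hat\theta_F)=\frac1p\iint \frac{\bar W_1^2\,\bar H_0}{\bar H_1(\bar H_1+\bar H_0)}\,\bar\lambda\,dt\,d\mu\asymp1 .
$$

Thus $G_P$ is, up to constants, the relative reduction in mean squared error. The number $\Delta$ is the variance reduction in Corollary 1 of Su et al. (2025), expressed on this scale.

## 3 Minimax theory for the gain

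The results are governed by $B=npq^2$, through the rate
$$
\gamma=\begin{cases}(1+B)^{-1/(2k+3)}&\text{in the Hölder case},\\ \{\log(3+B)\}^{-2}&\text{in the analytic case}.\end{cases}
$$

### 3.1 Borrowing at time zero

After weighting, the cause 1 incidence densities of the two populations agree at time zero, whatever the true hazards are. An estimate of their difference at zero can therefore serve as a control variate, in the manner of Yang and Ding (2020). We estimate this difference with a boundary kernel (Gasser and Müller, 1979).

Let $P_j$ be the Legendre polynomial with $P_j(1)=1$, and put $L_d(t)=\sum_{j=0}^d(2j+1)P_j(1-2t)$. Define
$$
\kappa(t)=\begin{cases}s^{-1}L_{\lceil k\rceil}(t/s)I(t\le s),\quad s=s_0\gamma,&\text{in the Hölder case},\\ L_d(t),\quad d=d_0+\lceil\log(3+B)/\log\rho\rceil,&\text{in the analytic case},\end{cases}
$$
where $s_0$ is a small constant and $d_0$ is a large constant integer. With $c_0=\exp(-2K)$ and $w(x)=I\{\bar F(1\mid x)\le\bar\theta+c_0/2\}$, set
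$$
U=\mathbb P_n\Big\{\frac{(1-A)w}{e}\int\frac{\kappa\,dN_1}{S_1^c}\Big\}-\mathbb P_m\Big\{rw\int\frac{\kappa\,dN_1}{\bar S_0^c}\Big\}.
$$
The indicator $w$ keeps $U$ positively correlated with $\hat\theta_R$ even when the working hazards are poor.

### 3.2 The guaranteed gain

**Theorem 1 (Guaranteed gain).** Under Assumptions 1–3, for all $m\ge n\ge1/p$,
$$
\sup_{\hat\theta}\ \inf_{P\in\mathcal P}G_P(\hat\theta)\asymp\gamma,
$$
where the supremum is over all estimators. The order is attained by $\hat\theta_R-\alpha\gamma U$ for a sufficiently small constant $\alpha>0$. If $\hat\theta$ may use only the trial data, the left-hand side is at most $C(np)^{-1/2}$.

Since $\gamma\ge c(np)^{-1/3}$, the last statement shows that the gain is due to the external outcomes when $np$ is large. The upper bound does not improve as $m$ grows. Its proof also applies when the external censoring is known.

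The upper bound rests on an example. For $\chi\in\mathcal B$ with $|\chi|\le2$ on $[0,1]$, let
$$
h=(1-A)\sum_{j=1}^2\int\chi\,a_j\,d\bar M_j .
$$
Define $Q_\delta$ by multiplying the trial density of $\bar P$ by $1+\delta h$ and leaving the external distribution unchanged. In general, $Q_\delta$ violates transportability.

**Proposition 1 (Hidden violation).** Suppose Assumptions 1 and 2 hold and $\chi(t)=tg(t)$ with $g\in\mathcal B$. There is a constant $c$ with the following property. If $|\delta|\le c$ and $|\delta|\,\|g\|\le cq$, then there are two sets of hazards satisfying Assumption 3 whose outcome distributions given $X$ average exactly to those of $Q_\delta$, both among trial controls and among external controls.

Consequently, a discrepancy between the cause 1 hazards that vanishes at time zero can be produced entirely by selection through the competing event. This is a two-population relative of the non-identifiability example of Tsiatis (1975). Interleaving the two sets of hazards finely in $x$, as in Robins and Ritov (1997), makes the mixture statistically indistinguishable from $Q_\delta$.

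### 3.3 The gain when fusion works

A test-then-pool procedure aims to gain a lot when fusion works and to lose little otherwise. To describe this aim, let
$$
\mathcal P^+=\{P\in\mathcal P:\ G_P(\hat\theta_F)\ge\Delta/2\}.
$$
This set contains $\bar P$. It consists of the distributions at which the fusion estimator delivers at least half of its nominal gain. For a tolerated loss $\eta$, define
$$
\hat\theta_\eta=\hat\theta_R-\alpha\gamma U-\beta\{(\gamma+\eta)p/n\}^{1/2}\,\hat s\,\tanh Z,
$$
where
$$
Z=(n/p)^{1/2}(\hat\theta_R-\hat\theta_F),\qquad \hat s=p^{-1}\{\mathbb P_n(\varphi y)-\mathbb P_n\varphi\,\mathbb P_ny\}.
$$
The last term of $\hat\theta_\eta$ is a limited translation (Efron and Morris, 1971; Bickel, 1984). When $\eta=0$, its worst-case cost is paid for by the gain from $U$.

**Theorem 2 (Harm and gain).** Under Assumptions 1–3, for all $m\ge n\ge1/p$ and $\eta\in[0,1]$,
$$
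\sup\Big\{\inf_{P\in\mathcal P^+}G_P(\hat\theta)\ :\ \inf_{P\in\mathcal P}G_P(\hat\theta)\ge-\eta\Big\}\asymp(\gamma+\eta)^{1/2}.
$$
For suitable small constants $\alpha,\beta>0$, the estimator $\hat\theta_\eta$ has gain at least $c\gamma-\eta$ on $\mathcal P$ and at least $c(\gamma+\eta)^{1/2}$ on $\mathcal P^+$.

In particular, the single estimator $\hat\theta_0$ has the optimal order in both theorems.

### 3.4 Common and rare events

**Corollary 1.** Under Assumptions 1–3 with $p=q=1$ and $m\ge n\ge2$, the best gains of harmless estimators have the following orders.

| Hazards in time | Uniformly on $\mathcal P$ | Uniformly on $\mathcal P^+$ |
|---|---|---|
| Bounded | $n^{-1/3}$ | $n^{-1/6}$ |
| $k$-Hölder | $n^{-1/(2k+3)}$ | $n^{-1/(4k+6)}$ |
| Analytic | $(\log n)^{-2}$ | $(\log n)^{-1}$ |

For general sequences $p$ and $q$ with $np\ge1$, harmless estimators can retain a non-vanishing fraction of $\Delta$, uniformly on either set, if and only if $npq^2$ stays bounded.

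The corollary follows by substitution. The quantity $npq^2$ is roughly the number of control events of interest times the squared incidence of the competing event. In the application of Su et al. (2025), there are 101 such events and mortality is about 3%, so this product is about $0.1$. The figure is only indicative, because we do not identify the constants and the selection score in that application is estimated.

**Remark 1.** Both estimators keep their guarantees if the external cause 1 hazard is $\lambda+tf$ with $\|f\|\le Kpq$. The upper bounds hold under exact transportability. For harmless estimation, transportability over the whole follow-up is therefore worth no more, in order of magnitude, than this form of agreement at time zero.

**Remark 2.** The guarantee for $\hat\theta_R-\alpha\gamma U$ needs less than Assumption 1. If $\mu$ is unknown, replace $\bar\theta$ in $\hat\theta_R$ by $\mathbb P_n\bar F(1\mid X)$ and take $w=1$. The ratio $r$ may also be replaced by a fixed approximation with uniform relative error at most $(np\gamma)^{-1/2}$.

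## 4 Discussion

An efficiency bound describes what is available once the nuisance functions can be learned. Our results describe what is available when their dependence on the covariates cannot be learned. Borrowing a hazard remains strictly useful in that case, and smoothness in time partly replaces knowledge of the covariate effects. Unless events are rare, a fixed fraction of the efficiency gain, held uniformly on $\mathcal P^+$, requires a fixed risk of harm.

The results have limits. They identify orders, and the unspecified constants may be small. They concern mean squared error for the control-arm incidence, not confidence intervals. The upper bounds allow arbitrary dependence on a non-atomic covariate, so they do not apply to a few discrete strata or to sufficiently smooth covariate effects. Exact constants, and a version with working hazards fitted on the same data, remain open.

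---

# Supplementary material

## S1 Notation and approximation lemmas

We suppress $x$ where possible. Each space $\mathcal B$ is complete and contains the polynomials. It satisfies $\sup_{[0,1]}|f|\le\|f\|$ and $\|fg\|\le C\|f\|\|g\|$. Power series therefore control $\|\exp f\|$ when $\|f\|\le C$, and give $\|(1+f)^{-1}-1\|\le C\|f\|$ when $\|f\|\le c$. Averaging over $x$ preserves norm bounds, up to a constant.

The identity $\int_0^tf=t\int_0^1f(vt)\,dv$ shows that
$$
\int_0^tf=t\tilde f(t)\quad\text{with }\|\tilde f\|\le\|f\|. \tag{S1}
$$
In the analytic case, this uses that the ellipse is convex and contains $0$.

Put $\bar v=\{\bar F(1)-\bar F\}/\bar S_1$. Then $a_1=(1-\bar v)/(eS_1^c)$ and $a_2=-\bar v/(eS_1^c)$, so $\|a_1\|\le C$ and $\|a_2\|\le Cp$. Also $|(m/n)a_\bullet|\le C$ on $[0,1]$. Hence each $f\in\{\varphi,y,y_0,h\}$ satisfies
$$
|f|\le C\{N_1(1)+p\},\qquad E_P|f|^j\le Cp\quad(j=1,\dots,4;\ P\in\mathcal P). \tag{S2}
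$$

The Legendre polynomials are orthogonal, with $\int P_j(1-2t)^2dt=1/(2j+1)$, and they are bounded by $1$ on $[-1,1]$. It follows that, for every polynomial $\Pi$ of degree at most $d$,
$$
\int L_d\Pi=\Pi(0),\qquad \int L_d^2=L_d(0)=(d+1)^2=\sup_{[0,1]}|L_d|. \tag{S3}
$$

We use two classical results of Bernstein (see Trefethen, 2013, Chapter 8). First, an element $f$ of the analytic space lies within $2\|f\|\rho^{-d}/(\rho-1)$ of some polynomial of degree $d$, uniformly on $[0,1]$. Second, a polynomial $\Pi$ of degree $d$ is bounded on the closed ellipse by $\rho^d\sup_{[0,1]}|\Pi|$.

**Lemma S1 (Weights).** Fix constants $c_1,C_1,t_0>0$. For $s_0$ small enough and $d_0$ large enough, every $f\in\mathcal B$ satisfies
$$
\int\kappa^2\le \frac C\gamma,\qquad B\Big(\int\kappa\,tf\Big)^2\le \frac{C\|f\|^2}{\gamma},\qquad \Big|\int\kappa f\Big|\le C\|f\|.
$$
Moreover, $\int\kappa f\ge c_1/2$ whenever $\|f\|\le C_1$ and $f\ge c_1$ on $[0,t_0]$.

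*Proof.* The first bound follows from (S3).

For $k=0$, $\kappa$ is the uniform density on $[0,s]$. The remaining claims follow from $B\gamma^3\le1$ once $s_0\le t_0$.

For $k>0$, let $\Pi$ be the Taylor polynomial of $f$ at $0$ of degree $\lceil k\rceil-1$, so that $|f-\Pi|\le\|f\|t^k$. Applying the rescaled version of (S3) to $\Pi$ and to $t\Pi$ gives
$$
\Big|\int\kappa f-f(0)\Big|\le Cs^k\|f\|,\qquad\Big|\int\kappa\,tf\Big|\le Cs^{k+1}\|f\|,
$$
with $C$ independent of $s_0$. Now use $B\gamma^{2k+3}\le1$ and take $s_0$ small.

In the analytic case, take Bernstein's approximation $\Pi$ of degree $d-1$. Since $\int|\kappa|\le d+1$, both left-hand sides in the last display are at most $C(d+1)\rho^{-d}\|f\|$. Now use $B\rho^{-2d}\le1$ and $(d+1)^2\le C/\gamma$, and take $d_0$ large. ∎

**Lemma S2 (Cut-offs).** If $B\ge1$, there is $g\in\mathcal B$ such that $\chi=tg$ satisfies $|\chi|\le2$ on $[0,1]$, and
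$$
\int(1-\chi)^2\le C\gamma,\qquad\|g\|^2\le CB\gamma .
$$

*Proof.* In the Hölder case, fix a smooth nondecreasing $\chi_0$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Let $\chi(t)=\chi_0(t/\gamma)$, so that $\int(1-\chi)^2\le\gamma$. Each derivative of $\chi_0(v)/v$ is bounded. Hence
$$
\|g\|^2\le C\gamma^{-2k-2}=C(1+B)\gamma\le2CB\gamma .
$$

In the analytic case, let $d=\lfloor\log B/(4\log\rho)\rfloor$ and $\chi=1-L_d/(d+1)^2$. By (S3), $\chi(0)=0$, $|\chi|\le2$ on $[0,1]$, and $\int(1-\chi)^2=(d+1)^{-2}\le C\gamma$. The function $g=\chi/t$ is a polynomial, and the boundary of the ellipse stays away from $0$. Bernstein's growth bound and the maximum principle give
$$
\|g\|^2\le C\rho^{2d}\le CB^{1/2}\le CB\gamma. \qquad ∎
$$

## S2 Proofs

### S2.1 Proof of Lemma 1

We have $\bar v'=-\bar\lambda+\bar v(\bar\lambda+\bar\lambda_{12})$, $\bar v(0)=\bar F(1)$ and $\bar v(1)=0$. Therefore
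$$
E_P(\varphi\mid X)=\int S_1\{(1-\bar v)(\lambda-\bar\lambda)-\bar v(\lambda_{12}-\bar\lambda_{12})\}=\int\{S_1\lambda+(S_1\bar v)'\}=F(1)-\bar F(1).
$$
This proves unbiasedness. The upper bound on the variance follows from (S2).

For a trial control with an observed cause 1 event at time $t$, the value of $\bar\theta+\varphi$ is
$$
\ell(t,x)=\bar\theta+a_1(t)-\int_0^t(a_1\bar\lambda+a_2\bar\lambda_{12}).
$$
This function has norm at most $C$ and is $C$-Lipschitz in $t$. It also satisfies $\ell(0,x)\ge\bar\theta+1-\bar F(1\mid x)$.

Since $\Lambda(1)\le2K$, we have $\theta\le1-c_0$. Thus $\ell(0,x)-\theta\ge c_0/2$ when $w(x)=1$. Markov's inequality gives $\mu(w=1)\ge c_0/3$. Hence, for some constant $t_0>0$,
$$
\ell(t,x)-\theta\ge c_0/4\qquad\text{if }w(x)=1\text{ and }t\le t_0. \tag{S4}
$$
The event $\{A=0,\ w(X)=1,\ \tilde J=1,\ \tilde T\le t_0\}$ has probability at least $cp$. This gives the lower bound on the variance.

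Under $\bar P$, the processes $\bar M_1$ and $\bar M_2$ are orthogonal martingales among trial controls, and $\bar M_1$ is a martingale among external controls. Both estimators are then unbiased and have the same cause 2 term. The cause 1 terms contribute $\iint\bar W_1^2\bar\lambda/\bar H_1\,dt\,d\mu$ to $n\operatorname{var}(\hat\theta_R)$ and $\iint\bar W_1^2\bar\lambda/(\bar H_1+\bar H_0)\,dt\,d\mu$ to $n\operatorname{var}(\hat\theta_F)$. Subtraction gives the formula for $\Delta$. Its order follows from $c\le\bar S_1(1)\le\bar W_1\le1$, $\bar H_1\asymp1$ and $\bar H_0\ge c$. ∎

### S2.2 Proof of Proposition 1

*Step 1: the hazards of $Q_\delta$.* Put $\Psi(t)=\int_0^t\chi(a_1\bar\lambda+a_2\bar\lambda_{12})$. A trial control who exits at time $t$ has $h=-\Psi(t)+\chi(t)a_j(t)$ if $\tilde J=j\in\{1,2\}$, and $h=-\Psi(t)$ if $\tilde J=0$. Define
$$
\lambda^\delta=\bar\lambda\Big(1+\frac{\delta\chi a_1}{1-\delta\Psi}\Big),\qquad \lambda_{12}^\delta=\bar\lambda_{12}\Big(1+\frac{\delta\chi a_2}{1-\delta\Psi}\Big). \tag{S5}
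$$
These hazards have all-cause survival function $\bar S_1(1-\delta\Psi)$. Together with $\lambda_1^c$, they therefore multiply the density of each type of exit by $1+\delta h$. So they are the trial control hazards under $Q_\delta$.

The hazards (S5) satisfy the bounds in Assumption 3 whenever $|\delta|\|\chi\|\le c$. This step does not require $\chi=tg$. The distribution of $(X,A)$ is unchanged, because $E_{\bar P}(h\mid X,A)=0$.

*Step 2: splitting the cause 1 hazard.* Let $z(t)=\vartheta qt$, where $\vartheta\le1$ is a small constant chosen in Step 3. Put $\epsilon=|\delta|\|g\|/(\vartheta q)$. Once $\vartheta$ is fixed, the constant in the proposition makes $\epsilon$ as small as needed.

Since $\chi=tg$, (S5) gives $\bar\lambda-\lambda^\delta=zf$ for a function $f$ with $\|f\|\le Cp\epsilon$. Let $S^\delta=\exp(-\Lambda^\delta)$ and
$$
\Phi(t)=\bar S(t)\int_0^t\frac{S^\delta f}{\bar S}.
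$$
Then $\Phi'+\bar\lambda\Phi=S^\delta f$. Hence
$$
z(\Phi'+\bar\lambda\Phi)=S^\delta(\bar\lambda-\lambda^\delta),\qquad\|\Phi\|+\|\Phi'\|\le Cp\epsilon. \tag{S6}
$$
Define
$$
S^\pm=S^\delta\mp\Phi,\qquad\lambda^\pm=-\frac{(S^\pm)'}{S^\pm}=\frac{\lambda^\delta S^\delta\pm\Phi'}{S^\delta\mp\Phi}.
$$
We have $S^\pm(0)=1$ and $\|\lambda^\pm-\bar\lambda\|\le Cp\epsilon$. Thus $\lambda^\pm$ satisfy Assumption 3 for small $\epsilon$.

In the trial, give both types the competing hazard $\lambda_{12}^\delta$ and the censoring hazard $\lambda_1^c$. The conditional outcome distribution is then linear in $S^\pm$. Since $S^+$ and $S^-$ average to $S^\delta$, the average distribution is that of $Q_\delta$.

*Step 3: restoring the external distribution.* Put $V=S^\delta-z\Phi$. By (S6),
$$
\tfrac12\sum_\pm(1\pm z)S^\pm=V,\qquad\tfrac12\sum_\pm(1\pm z)\lambda^\pm S^\pm=\lambda^\delta S^\delta+z\Phi'=\bar\lambda V, \tag{S7}
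$$
and $V'=-\bar\lambda V-z'\Phi$. Define the external competing hazards by
$$
\exp(-\Lambda_{02}^\pm)=\bar S_0\,\frac{1\pm z}{V}.
$$
The right-hand side equals $1$ at time zero. Differentiating its logarithm gives
$$
\lambda_{02}^\pm=\bar\lambda_{02}-\vartheta q\Big(\frac\Phi V\pm\frac1{1\pm z}\Big).
$$
Thus $\|\lambda_{02}^\pm-\bar\lambda_{02}\|\le C\vartheta q$. For small $\vartheta$, these hazards are positive and satisfy Assumption 3.

Give the two external types the cause 1 hazards $\lambda^\pm$ and the censoring hazard $\bar\lambda_0^c$. By (S7), their average all-cause survival function is $\bar S_0$, and their average cause 1 density is $\bar\lambda\bar S_0$. Differentiation and subtraction show that their average cause 2 density is $\bar\lambda_{02}\bar S_0$. The censoring is common to both types, so the average observed distribution is the external distribution of $\bar P$. This is also the external distribution of $Q_\delta$. ∎

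### S2.3 Two lemmas for the upper bounds

Let $E_\delta$ denote expectation under $Q_\delta$, and put $\theta_\delta=E_\delta\hat\theta_R=\bar\theta+\delta E_0(\varphi h)$. Define $G_\delta$ in the same way as $G_P$, using $Q_\delta$ and $\theta_\delta$.

**Lemma S3 (Transfer).** Under the conditions of Proposition 1, every bounded estimator satisfies $\inf_{\mathcal P}G_P(\hat\theta)\le G_\delta(\hat\theta)$. If in addition $G_\delta(\hat\theta_F)>\Delta/2$, then $\inf_{\mathcal P^+}G_P(\hat\theta)\le G_\delta(\hat\theta)$.

*Proof.* Keep $n$ and $m$ fixed. Partition the covariate space into $l$ cells of $\mu_0$-measure $1/l$. Each cell has $\mu$-measure at most $K/l$. Assign independent fair signs $\sigma$ to the cells, and use in each cell the corresponding hazards from Proposition 1. Keep the treated arm as under $\bar P$. This defines a random element $P_\sigma$ of $\mathcal P$.

Given that all $n+m$ covariates fall in different cells, the distribution of the data, averaged over $\sigma$, is exactly that under $Q_\delta$. The probability of this event does not depend on $\sigma$ and tends to one as $l\to\infty$. Hence the averaged distribution of the data converges in total variation to that under $Q_\delta$.

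For a bounded function of one observation, its $P_\sigma$-expectation has mean equal to its $Q_\delta$-expectation, and has variance $O(1/l)$. Thus $\theta(P_\sigma)=E_{P_\sigma}\hat\theta_R\to\theta_\delta$ in probability. By boundedness, the average of $G_{P_\sigma}(\hat\theta)$ over $\sigma$ converges to $G_\delta(\hat\theta)$. This proves the first claim.

The gain of $\hat\theta_F$ is a polynomial in finitely many such expectations. So $G_{P_\sigma}(\hat\theta_F)\to G_\delta(\hat\theta_F)$ in probability. Under the additional hypothesis, $P_\sigma\in\mathcal P^+$ with probability tending to one. The second claim follows because $G_P(\hat\theta)$ is bounded in $P$. ∎

The next lemma adapts the differential inequality method of Hodges and Lehmann (1951).

**Lemma S4 (Information inequality).** Let $0<R\le c(np)^{1/2}$ for a sufficiently small $c$, and put $\delta(u)=u(np)^{-1/2}$. Every bounded estimator satisfies
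$$
\int_{-R}^R\Big(1-\frac{|u|}R\Big)^2G_{\delta(u)}(\hat\theta)\,du\le CR\Big\{\int(1-\chi)^2+\frac{R^2}{np}\Big\}+\frac{16}R .
$$

*Proof.* The restriction on $R$ ensures that $|\delta h|\le1/2$. Let $\nu_0$ be the quantity in braces. Decompose
$$
\hat\theta_R-\theta_\delta=\mathbb P_n\frac h{1+\delta h}+\mathbb P_n\varepsilon,\qquad\varepsilon=(\varphi-h)-\delta E_0(\varphi h)+\frac{\delta h^2}{1+\delta h}.
$$
Both terms have mean zero under $Q_\delta$. The martingale isometry gives $E_0(\varphi-h)^2\le Cp\int(1-\chi)^2$. Together with (S2), this yields $E_\delta(\mathbb P_n\varepsilon)^2\le Cp\nu_0/n$.

Put $D=\hat\theta-\hat\theta_R$ and $b(u)=(n/p)^{1/2}E_{\delta(u)}D$, which is a polynomial in $u$. The score for $\delta$ in the combined sample is $n\mathbb P_n\{h/(1+\delta h)\}$. Hence
$$
b'(u)=\frac np\,E_\delta\Big(D\,\mathbb P_n\frac h{1+\delta h}\Big).
$$
Now $G_\delta(\hat\theta)=-(n/p)E_\delta\{2(\hat\theta_R-\theta_\delta)D+D^2\}$. Using $-2D\,\mathbb P_n\varepsilon\le2(\mathbb P_n\varepsilon)^2+D^2/2$ and Jensen's inequality, we obtain
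$$
G_{\delta(u)}(\hat\theta)\le C\nu_0-2b'(u)-\tfrac12b(u)^2 .
$$
Multiply by $\psi^2$, where $\psi(u)=1-|u|/R$, and integrate by parts over $[-R,R]$. The terms involving $b$ contribute
$$
\int\big(4\psi\psi'b-\tfrac12\psi^2b^2\big)\le8\int(\psi')^2=\frac{16}R. \qquad ∎
$$

### S2.4 Proof of Theorem 1

*Attainment.* Direct calculation gives
$$
E_PU=\int\kappa(t)\int w\lambda S\big\{\exp(-\Lambda_{12})-\exp(-\Lambda_{02}-\Lambda_0^c+\bar\Lambda_0^c)\big\}\,d\mu\,dt .
$$
The expression in braces vanishes at $t=0$, and its derivative has norm at most $Cq$. By (S1),
$$
E_PU=\int\kappa\,tf\qquad\text{for some $f$ with }\|f\|\le Cpq. \tag{S8}
$$
Since $m\ge n$, we also have $n\operatorname{var}_P(U)\le Cp\int\kappa^2$. Lemma S1 and the identity $(n/p)(pq)^2=B$ now give
$$
(n/p)E_PU^2\le C/\gamma. \tag{S9}
$$

The trial summand of $U$ is nonzero only for controls with an observed cause 1 event. Therefore
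$$
\frac np\operatorname{cov}_P(\hat\theta_R,U)=\int\kappa f_P,\qquad f_P(t)=\frac1p\int w\lambda S_1\{\ell(t,x)-\theta\}\,d\mu .
$$
Here $\|f_P\|\le C_1$, and $f_P\ge c_1$ on $[0,t_0]$ by (S4), for constants $c_1$ and $C_1$ that do not depend on $P$. Lemma S1 gives
$$
(n/p)\operatorname{cov}_P(\hat\theta_R,U)\ge c_1/2. \tag{S10}
$$
Because $\hat\theta_R$ is unbiased,
$$
G_P(\hat\theta_R-\alpha\gamma U)\ge(c_1\alpha-C\alpha^2)\gamma ,
$$
which is at least $c\gamma$ for small $\alpha$.

*Upper bound.* Truncating an estimator to $[0,1]$ cannot decrease its gain, so we may assume it is bounded. Every gain is at most $C$ by Lemma 1. This settles the case $B<1$, where $\gamma\ge c$.

For $B\ge1$, take $\chi=tg$ from Lemma S2 and $R=c_2\gamma^{-1/2}$, with $c_2$ a small constant. Since $B\le np$, we have $\gamma\ge c(np)^{-1/2}$. Thus, for $|u|\le R$,
$$
\delta(u)^2\le\frac{R^2}{np}\le Cc_2^2\gamma,\qquad|\delta(u)|\,\|g\|\le\frac{Cc_2(B\gamma)^{1/2}}{(np\gamma)^{1/2}}=Cc_2q. \tag{S11}
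$$
For small $c_2$, Proposition 1 and Lemmas S3 and S4 all apply. They give
$$
\frac{2R}3\inf_{\mathcal P}G_P(\hat\theta)\le CR\gamma+\frac{16}R ,
$$
so $\inf_{\mathcal P}G_P(\hat\theta)\le C\gamma$.

*Trial data only.* Take $\chi=1$ and $R=c_2(np)^{1/4}$. By Step 1 of Section S2.2, the trial distribution of $Q_{\delta(u)}$ is the trial distribution of an element of $\mathcal P$. That element is obtained by giving the external controls the cause 1 hazard $\lambda^{\delta(u)}$. For an estimator that uses only trial data, it follows that $\inf_{\mathcal P}G_P\le G_{\delta(u)}$. Lemma S4 then gives
$$
\inf_{\mathcal P}G_P\le C\{R^2/(np)+R^{-2}\}\le C(np)^{-1/2}. \qquad ∎
$$

### S2.5 Proof of Theorem 2

Write $\nu=\gamma+\eta\le2$.

*Attainment.* Let $\xi=(n/p)^{1/2}(\hat\theta_R-\theta)$ and $s_P=\operatorname{cov}_P(\xi,Z)=\operatorname{cov}_P(\varphi,y)/p$. By (S2), $|s_P|\le C$.

The variables $\varphi$, $y$ and $\varphi y$ are bounded, and their sample means have variances at most $Cp/n$. Consequently,
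$$
E_P(\hat s-s_P)^2\le\frac C{np},\qquad E_P\hat s^2\le C. \tag{S12}
$$

Next we use Stein's leave-one-out argument. Put $\xi_i=(\varphi_i-E\varphi)(np)^{-1/2}$ and $\zeta_i=(y_i-Ey)(np)^{-1/2}$. Then $\xi=\sum_i\xi_i$, and $Z-\zeta_i$ is independent of $(\xi_i,\zeta_i)$. The function $\tanh$ has a bounded second derivative, so a Taylor expansion around $Z-\zeta_i$ gives
$$
\big|E(\xi_i\tanh Z)-E(\xi_i\zeta_i)\,E\operatorname{sech}^2Z\big|\le C\big\{E(|\xi_i|\zeta_i^2)+E|\xi_i\zeta_i|\,E|\zeta_i|\big\}\le\frac{Cp}{(np)^{3/2}}.
$$
Sum over $i$, and then apply (S12) with the Cauchy–Schwarz inequality. This yields
$$
E_P(\xi\hat s\tanh Z)\ge s_P^2\,E_P\operatorname{sech}^2Z-C(np)^{-1/2}. \tag{S13}
$$

Put $\tau=\beta\nu^{1/2}$. Expanding the square, and using $(a+b)^2\le2a^2+2b^2$ with (S9), (S10), (S12) and (S13), gives
$$
G_P(\hat\theta_\eta)\ge(c_1\alpha-C\alpha^2)\gamma+2\tau s_P^2E_P\operatorname{sech}^2Z-C\tau(np)^{-1/2}-C\tau^2 .
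$$
Fix $\alpha$ so that the first term is at least $2c_3\gamma$, for some constant $c_3>0$. Since $(np)^{-1}\le C\gamma$, the third term is at least $-c_3\gamma-C\tau^2$. Hence
$$
G_P(\hat\theta_\eta)\ge c_3\gamma+2\tau s_P^2E_P\operatorname{sech}^2Z-C\tau^2. \tag{S14}
$$
For small $\beta$, we have $C\tau^2\le c_3\gamma/2+\eta$. This proves the guarantee on $\mathcal P$.

On $\mathcal P^+$,
$$
2s_P-E_PZ^2=G_P(\hat\theta_F)\ge\Delta/2 .
$$
Thus $s_P\ge\Delta/4$ and $E_PZ^2\le2s_P\le C$. Markov's inequality gives $E_P\operatorname{sech}^2Z\ge c$. The right-hand side of (S14) is then at least $c\tau-C\tau^2$, which is at least $c\nu^{1/2}$ for small $\beta$.

*Upper bound.* Let $\hat\theta$ satisfy $\inf_{\mathcal P}G_P(\hat\theta)\ge-\eta$. As before, we may assume that $\hat\theta$ is bounded and $B\ge1$. Take $\chi$ from Lemma S2 and $R=c_2\nu^{-1/2}$. The bounds (S11) still hold, so Lemma S3 gives $G_{\delta(u)}(\hat\theta)+\eta\ge0$ for $|u|\le R$.

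By (S2), passing from $Q_0$ to $Q_\delta$ changes the variances of $\varphi$ and $\varphi-y$ by at most $Cp|\delta|$. It also gives $\hat\theta_F$ a bias of at most $Cp|\delta|$. The external distribution does not change. Therefore
$$
|G_{\delta(u)}(\hat\theta_F)-\Delta|\le C(|u|+u^2).
$$
So there is a constant $u_0>0$ such that $G_{\delta(u)}(\hat\theta_F)>\Delta/2$ for $|u|\le\min(u_0,R)$.

If $R<2u_0$, then $\nu\ge c$, and the claim follows from $G_P\le C$. Otherwise, on $[-u_0,u_0]$ the weight in Lemma S4 is at least $1/4$ and the second part of Lemma S3 applies. Hence
$$
\frac{u_0}2\Big\{\inf_{\mathcal P^+}G_P(\hat\theta)+\eta\Big\}\le\int_{-R}^R\Big(1-\frac{|u|}R\Big)^2\{G_{\delta(u)}(\hat\theta)+\eta\}\,du\le CR\nu+\frac{16}R\le C\nu^{1/2}. \qquad ∎
$$

### S2.6 Proof of the remarks

The attainment proofs use transportability only in (S8). Under the condition of Remark 1, the external version of $\lambda S$ differs from the trial version by $t$ times a function of norm at most $Cpq$, by (S1). So (S8) continues to hold. The external cause 1 hazard is still at most $Cp$, so the moment bounds are unchanged. This proves Remark 1.

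For Remark 2, first replace $\bar\theta$ by $\bar F(1\mid x)$ in the definition of $\ell$. The modified trial-only estimator is unbiased by Section S2.1, and $\ell(0,x)\ge1$. Hence (S4) and (S10) hold with $w=1$.

Finally, a relative error $\epsilon_r$ in $r$ adds to (S8) a term $\int\kappa f$ with $\|f\|\le Cp\epsilon_r$. By Lemma S1, this adds at most $Cnp\epsilon_r^2$ to the bound (S9). The addition is at most $C/\gamma$ when $\epsilon_r\le(np\gamma)^{-1/2}$. ∎
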